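# Identifying a Distribution from the Persistent Laplacian Traces of Overlapping Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent Laplacian monitoring reduces each sliding window to a feature with finitely many values. We ask which changes survive this reduction when the window length and the scale are fixed. For independent observations, the answer depends on the overlap. With disjoint windows, every window length and scale grid miss some change between non-congruent Gaussian mixtures. With enough overlap, one integer per window suffices. This integer is the trace of the degree-zero persistent Laplacian at one arbitrary scale. We prove that the law of the trace sequence determines a real-analytic density with finite variance, up to isometry, among all densities of full support. Our bound on the overlap depends only on the largest multiplicity of a covariance eigenvalue. If these eigenvalues are distinct, windows of 26 points at stride one suffice in every dimension $d\ge2$. The proof builds an operator algebra from moments of the trace sequence and recovers Euclidean distances inside it. As a consequence, one stopping rule detects all non-isometric changes in this class with delay logarithmic in the average run length. For the mixtures above, disjoint windows of the same length force a linear delay.

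## 1 Introduction

Nie and Yue (2026) introduced PL-CUSUM, a monitoring procedure based on persistent Laplacian (PL) spectra of sliding windows. On a fixed scale grid, their features have finite range. Their guarantees assume a positive separation $\gamma_\rho$ between the feature means before and after the change. Window overlap enters these guarantees as a cost. If each observation lies in $g$ windows, their delay bound grows by a factor of order $g$.

This raises a prior question. Which changes can a fixed PL feature stream detect at all? The law of one feature is a finite probability vector, so it cannot identify an unknown density. The same holds for the whole stream when the windows are disjoint. Overlapping windows, however, make the features dependent even when the observations are independent. The law of the stream then has infinitely many parameters.

We show that this dependence can contain all the missing information. It is enough to keep the sum of the degree-zero eigenvalues at one scale. Under a mild regularity condition, the law of this integer sequence determines the sampling distribution up to isometry. No feature based on distances can do more. The scale needs no tuning. When the covariance eigenvalues are distinct, the window length need not grow with the dimension.

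The trace counts the close pairs in a window. It reports neither which pairs are close nor how close they are. The proof overcomes this in three stages. First, chains of overlapping windows yield operators on small unordered point configurations. Second, the local mass around a point supplies a label, so that individual points can be added and removed. Third, a bounded number of auxiliary points converts one distance threshold into all distances.

## 2 Related Work

***Persistent Laplacians and recurrence statistics.*** Mémoli et al. (2022) developed the general theory of persistent Laplacians. Nie and Yue (2026) gave point clouds that PL spectra separate and persistent Betti numbers do not. They also noted that their local model omits changes in the transition law of the features. We show that such changes already arise from independent observations. The degree-zero trace is equivalent to the windowed recurrence rate (Marwan et al., 2007). Hirata et al. (2008) and Robinson and Thiel (2009) studied reconstruction from the entire labelled recurrence matrix. We observe one count per window.

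***Reconstruction from distances and spectra.*** Gromov (1999) recovered a metric measure space from the laws of its distance matrices of all sizes. Vershik and Petrov (2023) discuss the corresponding question for spectra. Boutin and Kemper (2004) recovered generic finite configurations from unlabelled exact distances. Delle Rose et al. (2023) recovered every finite cloud in $\mathbb R^d$ by the Weisfeiler–Leman test of order $d-1$, also from exact distances. Pal (2026) identified a metric and a density from a continuum graph Laplace operator at one bandwidth. Assaad (2026) recovered finite families of symmetric tensors from the law of a continuous scalar process. These reconstruction results use real-valued data. We know of no earlier one from a finite-alphabet stream with a fixed window and a fixed scale.

***Tools used in the proof.*** We use the decomposition of symmetric statistics due to Hoeffding (1948). Our cancellation of an injective kernel is an analogue of the connectors of Lovász and Szegedy (2009). Grohe et al. (2021) use operator algebras for homomorphism counts of bounded width. The principle that one distance determines Euclidean geometry goes back to Beckman and Quarles (1953). Our last step uses barycentres and anchor points, as in Delle Rose et al. (2023). Eigenvalue multiplicity plays a similar role in Babai et al. (1982).

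## 3 Method

### 3.1 Windows and the Trace Stream

Let $x_1,x_2,\ldots$ be independent observations in $\mathbb R^d$. Their law is $\mu_0$ before the change and $\mu_1$ after it. Fix a stride $h$ and a window length $w=gh$, where $g$ is an integer. With delay-embedding dimension $L=1$, the $n$th point cloud is
$$
Z_n=(x_{(n-1)h+1},\ldots,x_{(n-1)h+w}).
$$

Fix a scale $\varepsilon>0$. For a scale pair with $\varepsilon_b=\varepsilon$, the persistent Laplacian $\mathcal L_0^{a,b}(Z_n)$ is the Laplacian of the graph that joins points at distance at most $\varepsilon$. The edge count of this graph is
$$
e_n=\tfrac12\operatorname{tr}\mathcal L_0^{a,b}(Z_n)\in\left\{0,\ldots,\tbinom w2\right\}.
$$
We call $(e_n)_{n\ge1}$ the *trace stream*. It is a function of the untruncated positive PL spectra.

Let $\nu$ index the first window that contains a post-change observation. For a stopping time $\tau$ of the feature stream, $\mathrm{ARL}_0(\tau)$ is its mean when no change occurs. Following Lorden (1971), $\bar d(\tau)$ is the supremum over change times of the essential supremum of the conditional mean of $(\tau-\nu+1)_+$, given the features before window $\nu$.

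### 3.2 Word Scores and Stopping Rule

List all finite words over $\{0,\ldots,\binom w2\}$. Let word $j$ have length $\ell_j$ and probability $p_j$ under $\mu_0$. Set $g_j=g+\ell_j-1$. For $n\ge\ell_j$, let $Y_{j,n}$ indicate that $(e_{n-\ell_j+1},\ldots,e_n)$ equals word $j$. Given $\mathcal A\ge1$, define the control limits
$$
c_{j,k}=\left\{\tfrac12g_jk\log(12j^2k^2\mathcal A)\right\}^{1/2}.
$$
The stopping time $\tau_{\mathcal A}$ is the first $n$ at which
$$
\Bigl|\sum_{i=n-k+1}^n(Y_{j,i}-p_j)\Bigr|\ge c_{j,k}
\quad\text{for some }j\text{ and some }1\le k\le n-\ell_j+1.
$$
This is a standard scan of cumulative sums. It does not use $\mu_1$.

## 4 Theory

### 4.1 Model and Undetectable Changes

Let $\mathcal P_d$ be the class of laws that have a Lebesgue density and support $\mathbb R^d$. Two laws are *congruent* if an isometry of $\mathbb R^d$ maps one to the other. Congruent laws give identically distributed PL feature streams.

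Call $\mu\in\mathcal P_d$ *regular* if it has finite second moments and the local mass
$$
D(x)=\mu\{y:\|y-x\|\le\varepsilon\}
$$
has an atomless law when $x\sim\mu$. Let $s(\mu)$ be the largest multiplicity of an eigenvalue of its covariance matrix.

Every real-analytic density with finite second moments is regular at every scale. Indeed, $D$ is then analytic and nonconstant, so its level sets are null. This covers every finite-variance signal observed with independent nondegenerate Gaussian noise.

**Proposition 1.** *Fix $d\ge2$, a window length $w$, and a finite scale grid. There are non-congruent Gaussian mixtures $\mu_0,\mu_1$, with $s(\mu_0)=s(\mu_1)=1$, under which the Vietoris–Rips filtration of one window on this grid has the same law.*

For this pair, every PL feature on the grid has $\gamma_\rho=0$, whatever the stride. Proofs of the results in this section are collected in Appendix B.

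### 4.2 Identification from Overlapping Windows

**Theorem 1.** *Let $d\ge2$ and $\mu_0,\mu_1\in\mathcal P_d$. Suppose that $\mu_0$ is regular and*
$$
g\ge2s(\mu_0)+24.
$$
*Then the trace stream has the same law under $\mu_0$ and $\mu_1$ if and only if these laws are congruent.*

No smoothness or moment condition is imposed on $\mu_1$. At stride one, $w=26$ suffices when $s(\mu_0)=1$, and $w=2d+24$ suffices for every regular law. The window lengths 32 and 64 used by Nie and Yue would cover $s(\mu_0)\le4$ and $s(\mu_0)\le20$ at stride one, in any dimension $d\ge2$.

**Remark 1.** The condition $d\ge2$ is necessary. For $0<c<\varepsilon/(2\pi)$, the map $x\mapsto x+c\sin(2\pi x/\varepsilon)$ is increasing and commutes with translation by $\varepsilon$. It therefore preserves the trace stream. However, it maps a Gaussian law to a non-Gaussian law.

### 4.3 Detection Bounds

**Theorem 2.** *The rule in Section 3.2 satisfies $\mathrm{ARL}_0(\tau_{\mathcal A})\ge\mathcal A$. Under the conditions of Theorem 1, for every $\mu_1$ not congruent to $\mu_0$,*
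$$
\bar d(\tau_{\mathcal A})=O(\log\mathcal A),\qquad\mathcal A\to\infty.
$$
*The implied constant depends on $\mu_0,\mu_1,w,h$, and $\varepsilon$.*

**Corollary 1.** *Let $w\ge26$, let the grid contain $\varepsilon$, and take the pair in Proposition 1. At stride $w$, every rule based on the PL features with $\mathrm{ARL}_0\ge\mathcal A$ has delay at least $\mathcal A$. At stride one, $\tau_{\mathcal A}$ has delay $O(\log\mathcal A)$.*

## 5 Discussion

Window overlap can change the set of detectable alternatives. In Corollary 1, all information about the change lies in the dependence between windows. A score computed from one window has the same mean in both states.

The result concerns identifiability and the order of the delay, and we report no experiments. The proof bounds neither the length of a separating word nor its probability gap. The constant in Theorem 2 may therefore be large. The number 26 is not optimized, and we do not know whether the dependence on $s(\mu_0)$ is necessary. Half overlap, serially dependent observations, and delay embeddings with $L\ge2$ remain open.

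## References

Assaad, O. J. (2026). Reconstruction of heat geometry from a scalar process. arXiv:2609.27967.

Babai, L., Grigoryev, D. Yu., and Mount, D. M. (1982). Isomorphism of graphs with bounded eigenvalue multiplicity. *Proc. 14th ACM STOC*, 310–324.

Beckman, F. S. and Quarles, D. A. (1953). On isometries of Euclidean spaces. *Proc. Amer. Math. Soc.* 4, 810–815.

Boutin, M. and Kemper, G. (2004). On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.* 32, 709–735.

Delle Rose, V., Kozachinskiy, A., Rojas, C., Petrache, M., and Barceló, P. (2023). Three iterations of $(d-1)$-WL test distinguish non-isometric clouds of $d$-dimensional points. arXiv:2303.12853.

Grohe, M., Rattan, G., and Seppelt, T. (2021). Homomorphism tensors and linear equations. arXiv:2111.11313.

Gromov, M. (1999). *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser.

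Hirata, Y., Horai, S., and Aihara, K. (2008). Reproduction of distance matrices and original time series from recurrence plots and their applications. *Eur. Phys. J. Special Topics* 164, 13–22.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42, 1897–1908.

Lovász, L. and Szegedy, B. (2009). Contractors and connectors of graph algebras. *J. Graph Theory* 60, 11–30.

Marwan, N., Romano, M. C., Thiel, M., and Kurths, J. (2007). Recurrence plots for the analysis of complex systems. *Phys. Rep.* 438, 237–329.

Mémoli, F., Wan, Z., and Wang, Y. (2022). Persistent Laplacians: properties, algorithms and implications. *SIAM J. Math. Data Sci.* 4, 858–884.

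Nie, S. and Yue, Y. (2026). Online change-point detection with persistent Laplacian features. arXiv:2607.08635.

Pal, S. (2026). Identifiability of the unnormalized graph Laplace operators. arXiv:2601.19589.

Robinson, G. and Thiel, M. (2009). Recurrences determine the dynamics. *Chaos* 19, 023104.

Vershik, A. and Petrov, F. (2023). Limit spectral measures of matrix distributions of metric triples. arXiv:2306.14883.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39, 209–214.

## Appendix A: Auxiliary Theoretical Results

Assume the conditions of Theorem 1, and suppose that the two trace streams have the same law. Set $s=s(\mu_0)$ and $K=s+11$, so that $2(K+1)\le g$.

Every function, space, and operator below has two versions, one for each law. We write $\mu$ for either law and regard an operator as the direct sum of its versions. A number is *common* if its versions agree. Linear combinations always have common coefficients. All spaces are real, and all integrals are with respect to $\mu$ or its powers.

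### A.1 The Algebra of Observable Operators

The number $\int D=\mathbb Ee_1/\binom w2$ is common. Set
$$
\delta=D-\textstyle\int D,\qquad t(x,y)=\mathbf 1\{\|x-y\|\le\varepsilon\}-D(x)-\delta(y).
$$
The kernel $t$ is bounded and symmetric, with mean zero in each variable. It defines a self-adjoint operator $T$ on the mean-zero subspace $H\subset L^2(\mu)$.

**Lemma 1.** *The operator $T$ is injective.*

***Proof.*** Suppose that $T\phi=0$. The convolution of $\phi\mu$ with the indicator of the $\varepsilon$-ball is then constant $\mu$-almost everywhere. It is continuous and vanishes at infinity, so full support makes it zero. The Fourier transform of the indicator is nonzero almost everywhere. Hence $\phi\mu=0$. ∎

Let $\mathcal H_n$ be the symmetric subspace of $L^2(\mu^n)$. Let $\mathcal F_k\subset\mathcal H_k$ be the closed span of $\{\xi^{\otimes k}:\xi\in H\}$. By the Hoeffding decomposition, the maps
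$$
V_{n,k}:\mathcal F_k\to\mathcal H_n,\qquad V_{n,k}f=\tbinom nk^{-1/2}\sum_{|B|=k}f(x_B),\qquad 0\le k\le n,
$$
are isometries whose ranges are orthogonal and span $\mathcal H_n$. We call $k$ the *level*.

A bounded operator $A:\mathcal F_l\to\mathcal F_k$ is determined by its *symbol*
$$
p(\xi,\eta)=\langle\xi^{\otimes k},A\eta^{\otimes l}\rangle,\qquad\xi,\eta\in H.
$$
This is a polynomial of bidegree $(k,l)$, and we write $A=\operatorname{Op}(p)$. Set
$$
\iota=\langle\xi,\eta\rangle,\quad\alpha=\langle\xi,T\xi\rangle,\quad\beta=\langle\xi,T\eta\rangle,\quad\alpha'=\langle\eta,T\eta\rangle,
$$
$$
\zeta=\xi+\eta,\qquad\omega=T\zeta,\qquad Q=\langle\zeta,T\zeta\rangle=\alpha+2\beta+\alpha'.
$$
Thus $\operatorname{Op}(\iota^k)$ is the identity and $\operatorname{Op}(\beta^k)=T^{\otimes k}$. Adjoints exchange $\xi$ and $\eta$. If $u(\xi)$ is a symbol of bidegree $(j,0)$, then
$$
\operatorname{Op}(up)=\operatorname{Op}(u\iota^k)\operatorname{Op}(p).\tag{1}
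$$

Consider two consecutive windows, with index sets $I_-\cup I_0$ and $I_0\cup I_+$, where $|I_\pm|=h$. Write their edge counts as $e$ and $e+\Delta$. Put $\zeta_B=\prod_{i\in B}\zeta(x_i)$.

**Lemma 2.** *The following identities hold with combinatorial constants $c>0$ and $c'\ge0$, which may vary between formulas.*

*(a) For $B\subset I_-\cup I_0$,*
$$
\mathbb E[e^r\zeta_B]=
\begin{cases}
0,&|B|>2r,\\
cQ^r,&|B|=2r,\\
c\langle\delta,\zeta\rangle Q^{r-1}+c'Q^{r-2}\int\zeta\omega^2,&|B|=2r-1.
\end{cases}
$$
*The last term is absent when $r=1$.*

*(b) Let $B\subset I_0$ and $z\in I_+$. If $|B|=2r+2$, then*
$$
\mathbb E[e^r\Delta^2\zeta_B]=cQ^r\|\omega\|^2,\qquad
\mathbb E[e^r\Delta^2\zeta_B\,\xi(x_z)]=cQ^r\textstyle\int\xi\omega^2.
$$
*If $|B|=2r+3$, then*
$$
\mathbb E[e^r\Delta^3\zeta_B\,\xi(x_z)]=cQ^r\left\{\textstyle\int\xi\omega^3+3(2h-1)\langle\xi,\omega\rangle\|\omega\|^2\right\}.
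$$

***Proof.*** For (a), expand the $r$th power of
$$
e=\mathbb Ee+(w-1)\sum_i\delta(x_i)+\sum_{i<j}t(x_i,x_j).
$$
A term contributes only if it contains every index of $B$ and contains no other index exactly once. This is impossible when $|B|>2r$. When $|B|=2r$, the term consists of $r$ disjoint factors $t$. When $|B|=2r-1$, there are two possibilities. Either one factor is $\delta$ and all factors are disjoint, or all factors are $t$ and two of them share one index. Integration gives the stated expressions.

For (b), expand $e^r\Delta^j$ into products of edge indicators, where $|B|=2r+j$. Each pair occurring in $\Delta$ has at most one index in $I_0$. To cover $B$, each factor of $e$ must use two of its indices and each factor of $\Delta$ one, without repetition. Integrating over $x_B$ gives
$$
cQ^r\Bigl\{\sum_{i\in I_+}\omega(x_i)-\sum_{i\in I_-}\omega(x_i)\Bigr\}^j.
$$
Here the terms $\langle\delta,\zeta\rangle$ cancel because $|I_+|=|I_-|$. The formulas follow from independence and $\int\xi=\int\omega=0$. ∎

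By symmetry, replacing $\zeta_B$ with $\xi_{B'}\eta_{B''}$, where $B=B'\sqcup B''$, gives a positive multiple of the part of degree $|B''|$ in $\eta$.

A *single block* is one window together with a function $F$ of its edge count. A *double block* is the union of two consecutive windows together with a function $F$ of both counts. Let $\mathcal N=\{0,h,\ldots,(K+1)h\}$. For $n,n'\in\mathcal N$, a block defines $A:\mathcal H_n\to\mathcal H_{n'}$ by
$$
\langle f',Af\rangle=\mathbb E\bigl[F\cdot f(\text{first }n\text{ points})\,f'(\text{last }n'\text{ points})\bigr].
$$
These two sets of points are disjoint because $n+n'\le w$.

Let $\mathfrak M$ be the strongly closed algebra on $\bigoplus_{n\in\mathcal N}\mathcal H_n$ generated by the single-block operators and the products (single)(double)(single). Time reversal shows that $\mathfrak M$ is closed under adjoints. It obeys the following *cancellation rule*. If $B_1,\ldots,B_q\in\mathfrak M$ have no common kernel on the target space of a bounded operator $A$, then
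$$
B_iA\in\mathfrak M\text{ for all }i\quad\Longrightarrow\quad A\in\mathfrak M.\tag{2}
$$
Indeed, with $B=\sum B_i^*B_i$, the operators $(B^2+1/k)^{-1}B\cdot BA$ belong to $\mathfrak M$ and converge strongly to $A$. Taking adjoints gives cancellation on the right.

**Lemma 3.** *(a) For $A\in\mathfrak M$ and $1\in\mathcal H_0$, the number $\langle1,A1\rangle$ is common.*

*(b) The algebra $\mathfrak M$ contains all double-block operators. It also contains $V_{n',k}V_{n,k}^*$ for $n,n'\in\mathcal N$ and $k\le\min(n,n',K)$.*

***Proof.***

***Moments of the stream.*** Consider a product of generators from $\mathcal H_0$ to $\mathcal H_0$. Place its blocks along the time axis so that successive blocks share the prescribed numbers of observations. These numbers are multiples of $h$, so every block consists of monitoring windows. Nonconsecutive blocks are disjoint. At each junction, one block is single and hence symmetric in the shared variables. Symmetrizing at that junction therefore has no effect.

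By Fubini's theorem, the operator product equals the expectation of the product of the block functions. This depends only on the law of the trace stream. Linearity and strong limits give (a).

***Joint injectivity.*** Suppose that every single-block operator on $\mathcal H_n$ annihilates $f\ne0$. Let $f_l\in\mathcal F_l$ be its nonzero component of lowest level. Take $k\le l$ with $l-k=2q$, and use $F=e^{k+q}$. By Lemma 2(a), input levels above $l$ do not contribute to output level $k$. Hence $f_l$ is annihilated by an operator with symbol
$$
\beta^k\alpha'^{\,q}+\sum_{j\ge1}c_j\alpha^j\beta^{k-2j}\alpha'^{\,q+j}.
$$
Induction on $k$ and equation (1) give $\operatorname{Op}(\beta^k\alpha'^{\,q})f_l=0$. At $k=l$, this contradicts Lemma 1. Thus the operators with $F=e^r$, $0\le r\le n$, have no common kernel. By (2), $\mathfrak M$ contains the identity of each $\mathcal H_n$ and all double-block operators.

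***Separation of levels.*** Let $G:\mathcal H_n\to\mathcal H_{n+h}$ add $h$ dummy variables and symmetrize. Composing a single-block operator with $G$ only reduces its input overlap. Hence $G\in\mathfrak M$ by (2). Moreover,
$$
GV_{n,k}=\left\{\tbinom nk\big/\tbinom{n+h}k\right\}^{1/2}V_{n+h,k}.
$$
These coefficients are positive and distinct for $0\le k\le n$. The spectral projections of $G^*G$ therefore separate the levels when $n\le Kh$. Composing them with the maps $G$ and $G^*$ proves (b). ∎

For $k,l\le K$, call $A:\mathcal F_l\to\mathcal F_k$ and its symbol *observable* if $V_{n',k}AV_{n,l}^*\in\mathfrak M$. By Lemma 3, the choice of $n,n'$ does not matter. Call $A:\mathcal H_l\to\mathcal H_k$ observable if all its blocks between levels are observable. Equivalently, all bihomogeneous parts of its *full symbol*
$$
\langle(1+\xi)^{\otimes k},A(1+\eta)^{\otimes l}\rangle
$$
are observable. Observability is preserved by sums, products, adjoints, strong limits, and cancellation.

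**Lemma 4.** *For every $b\ge0$, each of*
$$
1,\qquad\langle\delta,\xi\rangle,\qquad\int\xi\,(T\xi)(T\eta),\qquad\int\xi\,(T\eta)^2,\qquad\int\xi\,(T\xi)(T\eta)^2
$$
*is observable after multiplication by $\beta^b$, provided that both degrees are at most $K$.*

***Proof.*** All degrees in this proof are at most $K$.

***Available polynomials.*** Single blocks show that the bihomogeneous parts of the expressions in Lemma 2(a) are observable. For a double block with $n,n'\ge h$, the symbol from level $l$ to level $k$ is proportional to
$$
\sum_{i,j}\binom hi\binom{n'-h}{k-i}\binom hj\binom{n-h}{l-j}p_{ij}.
$$
Here $p_{ij}=\mathbb E[F\xi_{B'}\eta_{B''}]$. The set $B'$ has $i$ indices in $I_+$ and $k-i$ in $I_0$. The set $B''$ has $j$ indices in $I_-$ and $l-j$ other indices in $I_0$. The sum is zero if $k>n'$ or $l>n$.

The binomial polynomials in $n'$ have distinct degrees at most $K$, and $n'$ takes $K+1$ values. The same holds for $n$. By interpolation, each $p_{ij}$ is observable. Taking $p_{00}$ and $p_{10}$ gives all parts of the expressions in Lemma 2(b).

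***Pair factors.*** We show by induction on $b$ that $\beta^b$ and all $\alpha^a\iota^b$ are observable. The part of $Q^{a+b}$ of bidegree $(2a+b,b)$ is
$$
c\,\alpha^a\beta^b+\sum_{j\ge1}c_j\alpha^{a+j}\beta^{b-2j}\alpha'^{\,j},\qquad c>0.
$$
The sum is observable by induction, equation (1), and its adjoint. Hence $\alpha^a\beta^b$ is observable. The case $a=0$ gives $T^{\otimes b}$. Cancelling this injective operator gives $\alpha^a\iota^b$. In particular, multiplication by $\alpha$ or $\alpha'$ preserves observability.

***Removal of $Q$.*** Let $R$ be homogeneous, with bihomogeneous parts $R_{ij}$. Suppose that all parts of every $RQ^r$ are observable. The part of bidegree $(i+r,j+r)$ is $2^rR_{ij}\beta^r$ plus multiples of terms $R_{i'j'}\alpha^a\beta^b\alpha'^{\,q}$ with $b<r$. Induction on $r$ shows that every $R_{ij}\beta^r$ is observable.

Apply this to the three expressions in Lemma 2(b). The first gives the parts of $\|\omega\|^2$. The second gives the parts of $\int\xi\omega^2$, which include the third and fourth symbols of the lemma. For the last expression, the part of bidegree $(2,2)$ is
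$$
3\int\xi\,(T\xi)(T\eta)^2+3(2h-1)\left\{\alpha\|T\eta\|^2+2\beta\langle T\xi,T\eta\rangle\right\}.
$$
The term in braces, multiplied by $\beta^b$, is already observable. This gives the fifth symbol.

Finally, the parts of $Q^{r-2}\int\zeta\omega^2$ are sums of parts of $Q^{r-2}\int\xi\omega^2$ and their adjoints. Subtract them in Lemma 2(a), and apply the same induction to $R=\langle\delta,\zeta\rangle$. ∎

### A.2 Labels and Multiplication Operators

Call a symmetric function of $n$ points *readable* if multiplication by every bounded Borel function of it is observable on $\mathcal H_n$. The sets with observable indicators form a $\sigma$-algebra. Readable functions are therefore closed under Borel combinations and limits in probability. By the spectral theorem, a bounded function is readable as soon as its multiplication operator is observable.

A *label set* has the form $\{x:\delta(x)\in J\}$, where $J$ is a Borel set. A *sector* is a list $U=(U_1,\ldots,U_n)$ of disjoint label sets. Let $\Pi_U$ be the projection in $\mathcal H_n$ onto configurations with one point in each $U_i$. Let $t_2$ be the kernel of $T^2$.

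**Lemma 5.** *The law of $(\delta,T\delta)$ is the same under $\mu_0$ and $\mu_1$. For $n\le K-2$, bounded Borel $\chi$, and label sets $U_1,U_2$, the functions*
$$
\sum_{i=1}^n\chi\bigl(\delta(x_i),T\delta(x_i)\bigr),\qquad
\sum_{i,j=1}^n\mathbf 1_{U_1}(x_i)\mathbf 1_{U_2}(x_j)\,t_2(x_i,x_j)
$$
*are readable.*

***Proof.***

***Weighted symbols.*** Let $\mathcal V_k$ consist of those $\phi\in H$ for which $\langle\phi,\xi\rangle\iota^b$ is observable for all $b<k$. Lemma 4 and cancellation give $\delta\in\mathcal V_K$. Composing with $T^{\otimes(b+1)}$ on the left and cancelling $T^{\otimes b}$ on the right gives $T\mathcal V_k\subset\mathcal V_k$.

Take $\phi\in\mathcal V_k$ and set $\psi=T\phi$, which is bounded. For $i\in\{0,1\}$ and $b\le k-2$, put
$$
p_b=\beta^b\int\xi\,(T\xi)^i(T\eta)^2.
$$
Composing $\operatorname{Op}(p_b)$ on the right with $\operatorname{Op}(\langle\phi,\xi\rangle\iota^{b+1})$ differentiates its symbol in $\eta$ in the direction $\phi$, up to a factor $b+2$. Hence
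$$
2\beta^b\int\psi\,\xi\,(T\xi)^i\,T\eta+b\langle\psi,\xi\rangle p_{b-1}
$$
is observable. The second term is observable by (1), because $\psi\in\mathcal V_k$ and $i+b<k$. Subtract it and cancel $T^{\otimes(b+1)}$. This shows that
$$
\iota^b\int\psi\,\xi\,\eta\,(T\xi)^i,\qquad i\in\{0,1\},\quad b\le k-2,\tag{3}
$$
is observable. The cancellation is valid because $\psi$ and $t$ are bounded, so (3) is the symbol of a bounded operator. The third symbol of Lemma 4 also gives (3) for $i=1$ and $\psi=1$.

***Functions of one point.*** Let $S_\psi=\sum_j\psi(x_j)$. Multiplication by $S_\psi$ has full symbol
$$
n(1+\iota)^{n-1}\left\{\langle\psi,\xi\rangle+\langle\psi,\eta\rangle+\textstyle\int\psi\xi\eta\right\}.
$$
It is observable for $\psi\in T\mathcal V_k$ and $n\le k-1$. By Lemma 1 and the spectral theorem, every $\phi\in\mathcal V_k$ is an $L^2$ limit of vectors $Tq(T)\phi$, with the same polynomials $q$ for both laws. Thus $S_\phi$ is readable for $n\le k-1$.

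Define $J_\phi:\mathcal H_{n-1}\to\mathcal H_n$ by $J_\phi f=\sum_j\phi(x_j)f(x_{-j})$, where $x_{-j}$ omits $x_j$. Its full symbol is
$$
n(1+\iota)^{n-1}\left\{\textstyle\int\phi+\langle\phi,\xi\rangle\right\}.
$$
Hence $J_1$ is observable. Also, $S_\psi J_\phi-J_\phi S_\psi=J_{\psi\phi}$. Since $\delta,T\delta\in\mathcal V_K$, the operator $J_\phi$ is observable for $n\le K-1$ and every polynomial $\phi$ in $\delta$ and $T\delta$.

Its full symbol shows that $\int\phi$ is common and that $\phi-\int\phi\in\mathcal V_{K-1}$. The bounded vector $(\delta,T\delta)$ thus has common moments and hence a common law. Polynomial approximation in $L^2$ proves the first readability claim. In particular, $\Pi_U$ is observable for $n\le K-2$.

***Functions of two points.*** Let $P_i=1-\mathbb E_i$ centre the $i$th variable. For $\psi\in\mathbb R+T\mathcal V_{K-1}$, define $A_\psi:\mathcal H_n\to\mathcal H_{n+1}$ by
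$$
A_\psi f=\sum_{i\ne j}P_i\bigl[\psi(x_i)\,t(x_i,x_j)\,P_if(x_{-j})\bigr].
$$
Its full symbol is $n(n+1)(1+\iota)^{n-1}\int\psi\xi\eta\,T\xi$. By (3), it is observable for $n\le K-2$.

Expand each $P_i$ in $A_{\psi'}^*A_\psi$. Consider the terms in which the added point is the one removed and no $\mathbb E_i$ occurs. Their sum is multiplication by
$$
(n+1)\sum_{i,j}\psi(x_i)\psi'(x_j)\,t_2(x_i,x_j).\tag{4}
$$
Every other term integrates at least one argument of $f$ against a bounded kernel. By the Cauchy–Schwarz inequality, its compression to a sector whose sets have mass at most $\vartheta$ has norm $O(\vartheta)$.

The common law of $\delta$ is atomless. We may therefore partition $\mathbb R^d$ into finitely many label sets of mass at most $\vartheta$. Sum $\Pi_UA_{\psi'}^*A_\psi\Pi_U$ over all unordered choices $U$ of $n$ distinct cells. The projections are mutually orthogonal, and their sum tends strongly to the identity as $\vartheta\to0$. The limit is multiplication by (4), which is therefore readable.

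Finally, the $L^2$ closure of $\mathbb R+T\mathcal V_{K-1}$ contains all polynomials in $\delta$, and hence all indicators of label sets. Approximation proves the second claim. ∎

A function $\phi(x_1,\ldots,x_j)$ is *readable on a sector* $U$ of length $n\ge j$ if its restriction to $U_1\times\cdots\times U_n$, extended by symmetry and by zero, is readable. It has *cost $r$* if it is readable on every sector with
$$
j\le n\le K-2-r.
$$
Thus cost $r$ implies every larger cost. Permuting variables, adding dummy variables, Borel combinations, and pointwise limits preserve cost. By Lemma 5, $\delta$, $T\delta$, and $t_2$ have cost 0. By Lemma 3(a), a number of cost $K-2$ is common.

**Lemma 6.** *Assume that the integrands below are nonnegative or absolutely integrable.*

*(a) Integrating one variable of a function of cost $r$ gives a function of cost $r+1$.*

*(b) If $\kappa(x,y)$ has cost $r$, then every iterated kernel*
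$$
\int\kappa(x,z_1)\kappa(z_1,z_2)\cdots\kappa(z_q,y)\,d\mu^q(z)
$$
*has cost $r+2$.*

***Proof.*** By truncation, we may assume that the functions are bounded. For a sector $(U,U')$ with one additional set $U'$, the operator $\Pi_{(U,U')}J_1\Pi_U$ adds a dummy variable in $U'$. Its adjoint integrates that variable over $U'$, up to a constant factor. Sector projections do not depend on the order of the sets, so any chosen variable can be integrated in this way.

Take a partition into label sets of mass at most $\vartheta$ that refines the given sector. Fix the cells of the $n$ original points.

For (a), add a variable in an unused cell, multiply by the function, and integrate that variable. This uses $n+1$ points.

For (b), fix distinct unused cells for $z_1,\ldots,z_q$. Add $z_1$ and multiply by $\kappa(x,z_1)$. At each later step, add $z_{i+1}$, multiply by $\kappa(z_i,z_{i+1})$, and integrate $z_i$. Finally, multiply by $\kappa(z_q,y)$ and integrate $z_q$. At most $n+2$ points are present at any time.

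In both cases, the composite operator is multiplication by the integral over the chosen cells. Sum over all choices of cells. The omitted part of each integral is uniformly $O(\vartheta)$. Letting $\vartheta\to0$ proves the lemma. ∎

## Appendix B: Proofs of the Main Results

***Proof of Proposition 1.*** Let $M$ be the number of possible filtrations of $w$ labelled points on the grid. Let $u$ be the first coordinate vector and $\Gamma=\operatorname{diag}(d,d-1,\ldots,1)$. For $\pi$ in the open probability simplex, set
$$
\mu_\pi=\sum_{i=1}^{M+2}\pi_i\,N(2^iu,\Gamma).
$$
Its covariance is $\Gamma+cuu^\top$ with $c>0$, so $s(\mu_\pi)=1$.

The law of the filtration is a continuous map from this $(M+1)$-dimensional simplex to $\mathbb R^M$. By the Borsuk–Ulam theorem, it agrees at two points $\pi\ne\pi'$.

A finite Gaussian mixture determines its components and weights (Yakowitz and Spragins, 1968). An isometry from $\mu_\pi$ to $\mu_{\pi'}$ would therefore permute the centres. Their pairwise distances are distinct, so it would fix each centre. This would force $\pi=\pi'$. ∎

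***Proof of Theorem 1.*** Isometries preserve all edge counts. Conversely, suppose that the streams have the same law, and use Appendix A.

***One distance threshold.*** The mass of the intersection of the $\varepsilon$-balls at $x$ and $y$ is
$$
t_2(x,y)+T\delta(x)+T\delta(y)+D(x)D(y)+\textstyle\int\delta^2.
$$
This function has cost 0. By full support and absolute continuity, it is positive exactly when $\|x-y\|<2\varepsilon$. Choose units with $2\varepsilon=1$, and write $R_\rho(x,y)=\mathbf 1\{\|x-y\|<\rho\}$. Then $R_1$ has cost 0.

***All distances.*** The iterated kernel with $n$ factors $R_1$ is positive exactly when $\|x-y\|<n$. Hence $R_n$ has cost 2 for every positive integer $n$.

Suppose that $\|x-y\|<2n$. Since $d\ge2$, the intersection of the open balls of radius $n$ at $x$ and $y$ has diameter $\sqrt{4n^2-\|x-y\|^2}$. For an integer $0<l<2n$, the integral
$$
\iint R_n(x,u)R_n(y,u)R_n(x,v)R_n(y,v)\{1-R_l(u,v)\}\,d\mu(u)\,d\mu(v)
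$$
is therefore positive exactly when $\|x-y\|<\rho$, where $\rho=\sqrt{4n^2-l^2}$. Thus $R_\rho$ has cost 4.

For an integer $0<j<\rho$, the integral
$$
\int R_j(y,z)\{1-R_\rho(x,z)\}\,d\mu(z)
$$
has cost 5. It is positive exactly when $\|x-y\|>\rho-j$.

The numbers $\rho-j$ are dense in $(0,\infty)$. Indeed, fix $\theta\in(0,1)$ and an integer $i\ge1$. With $l=\lfloor\sqrt{4n\theta}\rfloor$ and $j=2n-i$, we have $\rho-j\to i-\theta$ as $n\to\infty$. Hence $\|x-y\|$ has cost 5.

***Inner products.*** The number $\iint\|x-y\|^2$ has cost $7\le K-2$, so it is common. In particular, $\mu_1$ has finite second moments. Translate both laws to have mean zero, and let $\Sigma$ denote the covariance matrix. Then $\operatorname{tr}\Sigma$ is common, and
$$
\|x\|^2=\int\|x-y\|^2\,d\mu(y)-\operatorname{tr}\Sigma.
$$
Thus $\|x\|^2$ and $x^\top y$ have cost 6. The iterated kernels of $x^\top y$ are $x^\top\Sigma^qy$. They have cost 8 by Lemma 6(b).

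***Anchor coordinates.*** For $a=(a_1,\ldots,a_s)\in(\mathbb R^d)^s$, define the linear map
$$
\Psi_a(x)=\bigl(x^\top\Sigma^qa_i\bigr)_{0\le q<d,\ 1\le i\le s}.
$$
Choose bounded continuous functions $\chi_1,\chi_2,\ldots$ whose integrals determine probability laws on $\mathbb R^{ds+1}$. Set
$$
m_k(a)=\int\chi_k\bigl(\Psi_a(x),\|x\|^2\bigr)\,d\mu(x).
$$
Each $m_k$ has cost 9. The integral over $a$ of any bounded Borel function of finitely many $m_k$ has cost $s+9=K-2$, and is therefore common. Hence the sequence $m(a)=(m_k(a))_{k\ge1}$ has the same law in both states.

We now mark the two versions by superscripts. The map $m^1$ is continuous, so its image is $\sigma$-compact and hence Borel. It follows that, for $\mu_0^s$-almost every $a$, there is $a'$ with $m^0(a)=m^1(a')$.

Every eigenspace of $\Sigma^0$ has dimension at most $s$. For almost every $a$, the projections of $a_1,\ldots,a_s$ span each eigenspace. The spectral projections are polynomials in $\Sigma^0$ of degree less than $d$, so $\Psi_a^0$ is then injective. Fix $a$ with both properties.

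For $x\sim\mu_0$ and $y\sim\mu_1$, the vectors $(\Psi_a^0(x),\|x\|^2)$ and $(\Psi_{a'}^1(y),\|y\|^2)$ have the same law. By full support, the two linear maps have the same range. Thus
$$
O=(\Psi_{a'}^1)^{-1}\Psi_a^0
$$
is well defined, and $(Ox,\|x\|^2)$ has the law of $(y,\|y\|^2)$. Therefore $O$ maps $\mu_0$ to $\mu_1$, and $\|Ox\|=\|x\|$ almost surely. Full support makes $O$ orthogonal. ∎

***Proof of Theorem 2.***

***Concentration.*** Within either state, the variables $Y_{j,n}$ in one residue class modulo $g_j$ are independent. Let $S$ be a sum of $k$ consecutive variables. Hölder's inequality and the lemma of Hoeffding (1963) give $\mathbb E\exp\{\lambda(S-\mathbb ES)\}\le\exp(g_jk\lambda^2/8)$. Nie and Yue (2026) use the same argument for overlapping windows. Hence
$$
\mathbb P(|S-\mathbb ES|\ge u)\le2\exp\{-2u^2/(g_jk)\}.\tag{5}
$$

***False alarms.*** Without a change, the probability that some control limit is crossed at a given time is at most
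$$
\sum_{j,k\ge1}\frac1{6j^2k^2\mathcal A}<\frac1{2\mathcal A}.
$$
Consequently,
$$
\mathrm{ARL}_0(\tau_{\mathcal A})\ge\sum_{n\ge0}\Bigl(1-\frac n{2\mathcal A}\Bigr)_+\ge\mathcal A.
$$

***Delay.*** By Theorem 1, the probabilities of some word $j$ differ by $\theta>0$ between the states. We have $c_{j,k}\le k\theta/2$ for all $k\ge k_0$, where
$$
k_0=2g_j\theta^{-2}\log\mathcal A\,\{1+o(1)\}.
$$
For $n\ge\nu+g_j$, the variable $Y_{j,n}$ uses only observations after window $\nu$. These observations have law $\mu_1$ and are independent of the earlier windows. By (5), for $k\ge k_0$, the conditional probability that $\tau_{\mathcal A}\ge\nu+g_j+k$ is at most $2\exp\{-k\theta^2/(2g_j)\}$. Summing these tails gives $\bar d(\tau_{\mathcal A})\le k_0+O(1)$. ∎

***Proof of Corollary 1.*** At stride $w$, the windows are independent. By Proposition 1, the entire feature stream has the same law in both states. Placing the change at the first observation gives $\bar d(\tau)\ge\mathrm{ARL}_0(\tau)\ge\mathcal A$. At stride one, $g=w\ge26$, and $\mu_0$ is regular with $s(\mu_0)=1$. Theorem 2 applies. ∎
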